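# Almost Every Adversarial Semi-bandit Has Nearly Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that $\sqrt T$ regret is the exception in adversarial semi-bandits. Take any loss sequence and add the same vector $v$ to all of its terms. For almost every $v$, our algorithm has regret $O(\log T\,(\log\log T)^{2+\varepsilon})$. The exponent $2$ is optimal, and a convergence test characterizes the achievable rates exactly. Averaged over $v$, the regret is $O(\log^2T)$, which is also optimal. Both lower bounds hold on every nontrivial action set, for all algorithms whose worst-case regret is polynomially sublinear.

The algorithm has no tuning parameters. It keeps the minimax adversarial rate and, up to an absolute factor, the leading stochastic constant of Zimmert et al. (2019). The analysis rests on a regret bound for individual sequences, in which empirical gaps replace the gaps of a stochastic model. The rates in $T$ extend to full bandit feedback.

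## 1 Introduction

In a semi-bandit problem, a learner repeatedly selects a feasible subset of $d$ arms and observes the losses of the selected arms. The optimal regret after $T$ rounds grows like $\log T$ for stochastic losses and like $\sqrt T$ for adversarial ones. Zimmert et al. (2019) obtain both rates with one algorithm, on every action set. They also point out how little is known about instance-dependent guarantees on the adversarial side.

Their logarithmic bound requires one action to be the best, in expectation, in every round. When the best action keeps changing, only the $\sqrt T$ guarantee remains. We ask how many loss sequences are really that hard.

To give this a meaning without a stochastic model, we let an adversary fix an arbitrary sequence $\ell_1,\ell_2,\dots$ and consider its translates $\ell_1+v,\ell_2+v,\dots$. In network routing, $v$ is a fixed offset in the delay of each link. A translation leaves every difference $\ell_t-\ell_s$ unchanged. The averages need not converge, and the best action may change infinitely often. Our contributions are the following.

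1. We give an algorithm based on Follow-the-Regularized-Leader (FTRL) that carries a *credit* from one dyadic epoch to the next (Section 2.1).
2. We bound its regret on every loss sequence by a sum of concave programs, each depending only on the total loss vector of one epoch. The same algorithm retains best-of-both-worlds guarantees (Section 3.1).
3. We prove that a rate $h(\log_2T)$ is achievable on almost every translate of every sequence, together with worst-case robustness, **if and only if** $\sum_k(\log k)/h(k)<\infty$ (Section 3.2).
4. For a random translate, the optimal expected regret of a robust algorithm is $\Theta(\log^2T)$ (Section 3.3).
5. Both characterizations also hold under full bandit feedback (Section 5).

The usual self-bounding argument bounds the regret from below by the cost of playing suboptimal actions. That lower bound fails for individual sequences, where regret can even be negative. We instead record the learner's lead over every action. A large lead makes the next epoch cheap, and a bonus term ensures that an epoch with large empirical gaps produces a large lead, whatever the order of its losses.

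### 1.1 Related work

**Best-of-both-worlds.** This line of work begins with Bubeck and Slivkins (2012), and the self-bounding technique is due to Wei and Luo (2018) and Zimmert and Seldin (2021). We use the regularizer and loss estimator of Zimmert et al. (2019), and our concave program is modeled on their constants. Later work adds tolerance to corruption, black-box reductions and faster algorithms (Ito, 2021; Dann et al., 2023; Chen and Honda, 2026). Its logarithmic bounds still assume a fixed best action, up to a corruption budget.

**Gaps without randomness.** The closest results concern multi-armed bandits in which one arm eventually leads all others by a linear margin. Seldin and Slivkins (2014) obtain regret $O(\log^3T)$ in that regime, and Pogodin and Lattimore (2019) improve this to $O(\log^2T\log\log T)$. Their assumption can fail on a whole open set of translates. We know of no earlier polylogarithmic bound for generic sequences under bandit feedback, even with two arms. With full information, logarithmic regret after a random translation follows from the stability argument of Kalai and Vempala (2005).

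**Smoothed analysis.** Smoothed online learning usually injects fresh noise in each round (Rakhlin et al., 2011), whereas we perturb once. We use the isolation argument of Mulmuley et al. (1987); see also Beier and Vöcking (2006). The rate $\log^2T$ is familiar as the Bayes regret of stochastic bandits (Lai, 1987).

**Negative regret.** Bonuses that grow as a sampling probability shrinks come from work on combining bandit algorithms (Agarwal et al., 2017; Foster et al., 2020; Dann et al., 2023). Paying for one phase with gains from earlier phases appears in Even-Dar et al. (2008) and Hu et al. (2026). Qian and Wei (2026) exploit obliviousness to combine static and dynamic regret, which is related to our random reset.

## 2 Problem Setting and Algorithm

The learner is given $\mathcal X\subset\{0,1\}^d$ with $|\mathcal X|\ge2$. Arms that belong to all actions or to none do not affect the regret, so we assume there are no such arms. In round $t$, the environment picks $\ell_t\in[-1,1]^d$ and the learner simultaneously picks $X_t\in\mathcal X$. The learner observes $\ell_{ti}$ whenever $X_{ti}=1$. Its pseudo-regret is

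$$\overline{\mathrm{Reg}}_T=\max_{u\in\mathcal X}\overline{\mathrm{Reg}}_T(u),\qquad \overline{\mathrm{Reg}}_T(u)=\mathbb E\sum_{t=1}^T\langle X_t-u,\ell_t\rangle .$$

An *adaptive* environment may use the past of the game. For a *fixed sequence* $\ell$ we write $\overline{\mathrm{Reg}}_T[\ell]$, and the expectation is over the learner alone. An algorithm is *robust* if there are $C_0$ and $\alpha\in[0,1)$ such that $\overline{\mathrm{Reg}}_T[\ell]\le C_0T^\alpha$ for all $T$ and all fixed sequences.

**Notations.** We identify actions with sets of arms. Let $\mathcal P=\operatorname{Conv}(\mathcal X)$ and $m=\max_{x\in\mathcal X}\|x\|_1$. We write $\mathbb E_t$ for expectation given everything that precedes the draw of $X_t$, including $\ell_t$. The letter $C$ denotes absolute constants, which we do not optimize.

Epoch $k\ge0$ consists of the $n_k=2^k$ rounds $2^k\le t<2^{k+1}$, and $L_k$ is its total loss vector. Round $T$ lies in epoch $K=\lfloor\log_2T\rfloor$. Define

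$$\chi(y)=\min\{y^{1/2},(1-y)^{2/3}\},\qquad H(x)=\sum_{i=1}^d\chi(x_i),\qquad \Gamma=\max_{\mathcal P}H\le\sqrt{md}.$$

For a continuous function $G\ge0$ on $\mathcal P$, let

$$V_n(G)=\max_{x\in\mathcal P}\big\{\sqrt n\,H(x)-G(x)\big\}\le\Gamma\sqrt n .$$

### 2.1 Our algorithm

We use the hybrid regularizer

$$\Psi(x)=\sum_i\psi(x_i),\qquad \psi(y)=y-\sqrt y+(1-y)\log(1-y).$$

The linear term makes $\Psi$ vanish on $\mathcal X$. The only state kept between epochs is an affine function $S_k$ on $\mathcal P$. Inside an epoch we number the rounds from $1$ to $n$.

> **Algorithm 1: FTRL with credit**
>
> **Initialize:** $S_0\equiv0$. **For** $k=0,1,\dots$, with $n=n_k$:
>
> 1. Let $\bar S_k=S_k-\min_{\mathcal P}S_k$ and $\phi_k=V_n(\bar S_k)$. With probability $\phi_k/(\Gamma\sqrt n)$, *reset* by taking $W\equiv0$. Otherwise take $W=\bar S_k$.
>
> 2. Let $z$ attain the maximum in $V_n(W)$. Set $\hat L_0=B_0=0$ and
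> $$p_i=\min\{z_i,\tfrac14\},\qquad w_i=\sqrt{n/p_i},\qquad b_i(y)=w_i\big[(p_i/y)^{3/4}-1\big]_+ .$$
>
> 3. **For** $t=1,\dots,n$, let $x_t$ minimize over $\mathcal P$
> $$\langle x,\hat L_{t-1}\rangle+24\sqrt n\,\Psi(x)+\Big(1+\frac tn\Big)W(x)-\sum_i\int_0^{x_i}\max\{B_{t-1,i},b_i(y)\}\,dy .$$
> Play a random $X_t\in\mathcal X$ with mean $x_t$, and set
> $$\hat\ell_{ti}=\frac{(\ell_{ti}+1)X_{ti}}{x_{ti}}-1,\qquad \hat L_t=\hat L_{t-1}+\hat\ell_t,\qquad B_{ti}=\max\{B_{t-1,i},b_i(x_{ti})\}.$$
>
> 4. Set $S_{k+1}=\frac12S_k+\frac1{16}Y_n$, where
> $$Y_s(x)=2W(x)+\langle x,\hat L_s\rangle-\min_{y\in\mathcal X}\big\{2W(y)+\langle y,\hat L_s-B_s\rangle\big\}.$$

Each round solves one convex program with a separable objective. Appendix A verifies that $z_i$ and $x_{ti}$ are positive. By construction,

$$Y_s(x)\ge\langle x,B_s\rangle\ge0\quad\text{on }\mathcal P. \tag{1}$$

Hence $S_k\ge0$ and $0\le W\le S_k$.

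**Intuition behind the credit.** Think of $S_k(x)$ as a lead over action $x$ that the learner has already earned. The tilt $W$ spends part of this lead to explore $x$ less, which lowers the cost of the epoch from $\Gamma\sqrt n$ to $V_n(W)$.

Rarely played arms have noisy loss estimates. The bonus $B$ makes the learner optimistic about these arms, which earns an additional lead comparable to the noise. The new credit therefore dominates a fraction of the true gaps even when the estimates are poor.

Finally, old credit may point in the wrong direction. The random reset then lets the learner profit from the current epoch's best action.

## 3 Main Results

We first state guarantees for arbitrary losses and then specialize them to translates.

### 3.1 Arbitrary loss sequence

For $u\in\mathcal X$, define the cost of epoch $k$ by

$$c_k(u)=\max_{x\in\mathcal P}\Big\{\sqrt{n_k}\,H(x)-\frac1\Lambda\langle x-u,L_k\rangle_+\Big\}\in[0,\Gamma\sqrt{n_k}],$$

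where $\Lambda\ge1$ is a sufficiently large absolute multiple of $\sqrt{\log(2d)}$.

**Theorem 1.** *In every adaptive environment and for every $u\in\mathcal X$, Algorithm 1 satisfies*

$$\overline{\mathrm{Reg}}_T(u)\le C\Big(\Gamma+\mathbb E\sum_{k<K}c_k(u)\Big).$$

*In particular, $\overline{\mathrm{Reg}}_T\le O(\sqrt{mdT})$. Moreover, there is an absolute constant $A$ such that, for a fixed sequence, one may omit from the sum every epoch with*

$$\max_{y\in\mathcal X}\langle u-y,L_k\rangle\ge A\Gamma\sqrt{n_k}. \tag{2}$$

The proof is in Section 4. The rate $\sqrt{mdT}$ is optimal in the worst case (Audibert et al., 2014).

To make the bound explicit, define the empirical gaps

$$\Delta_{ki}=\frac1{n_k}\Big|\min_{x\in\mathcal X:\,x_i=1}\langle x,L_k\rangle-\min_{x\in\mathcal X:\,x_i=0}\langle x,L_k\rangle\Big|,\qquad \Delta_k=\min_i\Delta_{ki}.$$

Thus $\Delta_k$ is the difference in average loss between the two best actions of epoch $k$.

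**Corollary 1.** *For every fixed sequence,*

$$\overline{\mathrm{Reg}}_T[\ell]\le C\Gamma+C\sum_{k<K}\left(\sum_{i=1}^d\min\Big\{\sqrt{n_k},\frac{\Lambda m}{\Delta_{ki}}\Big\}+\Gamma\sqrt{n_k}\;\mathbb I\Big\{\Delta_k<\frac{A\Gamma}{\sqrt{n_k}}\Big\}\right).$$

*In particular, $\overline{\mathrm{Reg}}_T[\ell]\le O\big(\sqrt{md}+\Lambda md\sum_{k<K}1/\Delta_k\big)$.*

*Proof.* Fix $u$ and $k$. If $\Delta_k<A\Gamma/\sqrt{n_k}$, use $c_k(u)\le\Gamma\sqrt{n_k}$. Otherwise, either (2) holds or $u$ is the best action of the epoch.

In the latter case, any action $x$ differs from $u$ in at most $2m$ arms, and $\langle x-u,L_k\rangle\ge n_k\Delta_{ki}$ for each such arm. Hence

$$\langle x-u,L_k\rangle\ge\frac{n_k}{2m}\sum_i\Delta_{ki}|x_i-u_i|.$$

Both sides are affine on $\mathcal P$, so this holds throughout $\mathcal P$. Now use $\chi(x_i)\le\sqrt{|x_i-u_i|}$ and maximize each coordinate separately. ∎

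The algorithm also keeps the leading stochastic constant of Zimmert et al. (2019). Call an environment *stochastic* if there are $x^*\in\mathcal X$ and gaps $\Delta_x>0$, for $x\ne x^*$, such that $\langle x-x^*,\ell_t\rangle$ has conditional mean at least $\Delta_x$ given the past. With $f(x)=\sum_{i\notin x^*}\sqrt{x_i}$, their constant is

$$C_{sto}=\max_{\pi\in[0,\infty)^{\mathcal X}}\Big\{f\Big(\sum_x\pi_xx\Big)-\sum_{x\ne x^*}\pi_x\Delta_x\Big\}.$$

**Theorem 2.** *In a stochastic environment with smallest gap $\Delta_{\min}$, Algorithm 1 satisfies*

$$\overline{\mathrm{Reg}}_T\le O(C_{sto}\log T)+O\big(\sqrt{md}+\Lambda m^2/\Delta_{\min}\big).$$

The proof is in Appendix B.1.

### 3.2 Special case: almost every translate

From now on, a *base sequence* is a fixed sequence $\ell$ in $[-\frac12,\frac12]^d$. For $v\in[-\frac12,\frac12]^d$, we write $\ell+v$ for $(\ell_t+v)_{t\ge1}$. The learner knows neither $\ell$ nor $v$.

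**Theorem 3.** *Fix any action set, and let $h:[0,\infty)\to(0,\infty)$ be nondecreasing.*

*(a) If $\sum_{k\ge2}(\log k)/h(k)<\infty$, then for every base sequence and Lebesgue-almost every $v$, Algorithm 1 satisfies*

$$\limsup_{T\to\infty}\frac{\overline{\mathrm{Reg}}_T[\ell+v]}{h(\log_2T)}\le0 .$$

*(b) If the series diverges, then every robust algorithm has a base sequence for which this limit superior is $+\infty$ on a set of $v$ of positive measure.*

So $\log T\,(\log\log T)^{2+\varepsilon}$ is achievable for every $\varepsilon>0$, while $\log T\,(\log\log T)^2$ is not.

*Proof.* Let $v$ be uniform on $[-\sigma,\sigma]^d$, and compute the gaps from $\ell+v$. Given the other coordinates of $v$, the gap $\Delta_{ki}$ is the distance from $v_i$ to a fixed number. Therefore

$$\mathbb P(\Delta_{ki}\le y)\le y/\sigma,\qquad \mathbb P(\Delta_k\le y)\le dy/\sigma. \tag{3}$$

Take $\sigma=\frac12$ and $Z_k=\min\{1/\Delta_k,k^2\}$. By (3) and the Borel–Cantelli lemma, almost surely all gaps are positive and $Z_k=1/\Delta_k$ for all large $k$.

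Integrating (3) gives $\mathbb EZ_k=O(d\log k)$ for $k\ge2$. Hence $\sum_kZ_k/h(k)$ is finite almost surely, and Kronecker's lemma gives $\sum_{k\le K}Z_k=o(h(K))$. Corollary 1 now proves (a). Part (b) is proved in Appendix B.3. ∎

If the running averages of $\ell$ converge, then $\Delta_k$ has a positive limit for almost every $v$, and the regret is $O(\log T)$. The iterated logarithm is therefore the price of averages that never settle.

### 3.3 Special case: a random translate

**Theorem 4.** *Let $v$ be uniform on $[-\sigma,\sigma]^d$, where $0<\sigma\le\frac12$. For every base sequence and $T\ge2$, Algorithm 1 satisfies*

$$\mathbb E_v\,\overline{\mathrm{Reg}}_T[\ell+v]\le O\Big(\frac{\Lambda md}\sigma\log^2T+\frac{md^2}\sigma\log T\Big).$$

*The dependence on $T$ is optimal. For every action set, every $\sigma$ and every robust algorithm, $\sup_\ell\mathbb E_v\overline{\mathrm{Reg}}_T[\ell+v]=\Omega(\log^2T)$.*

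*Proof.* By (3),

$$\mathbb E\min\Big\{\sqrt{n_k},\frac{\Lambda m}{\Delta_{ki}}\Big\}\le\int_0^{\sqrt{n_k}}\min\Big\{1,\frac{\Lambda m}{\sigma y}\Big\}dy\le\frac{\Lambda m}\sigma(1+k).$$

The indicator term in Corollary 1 has mean at most $Ad\Gamma^2/\sigma$. Summing over arms and epochs gives the upper bound. The lower bound is proved in Appendix B.2. ∎

## 4 Proof of Theorem 1

We begin with a scaling property of the concave program.

**Lemma 1.** *Let $W$ be affine with $\min_{\mathcal P}W=0$. For all $\lambda\ge1$ and $x\in\mathcal P$,*

$$\lambda\sqrt n\,H(x)\le W(x)+\lambda^3V_n(W).$$

*Proof.* Choose $y\in\mathcal X$ with $W(y)=0$, and let $x'=y+\lambda^{-3}(x-y)$. In passing from $x$ to $x'$, one of $x_i$ and $1-x_i$ is multiplied by $\lambda^{-3}$ and the other does not decrease. Hence $H(x')\ge\lambda^{-2}H(x)$, while $W(x')=\lambda^{-3}W(x)$. Insert $x'$ into the definition of $V_n(W)$. ∎

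The next two lemmas concern one epoch, with length $n$ and total loss $L$. They hold conditionally on the earlier epochs and on $W$, and are proved in Appendix A. The first shows that new credit is a true lead. The second shows that it dominates the empirical gaps.

**Lemma 2.** *For every $u\in\mathcal X$ and $s\le n$,*

$$\mathbb E\sum_{t=1}^s\langle X_t-u,\ell_t\rangle\le C\,V_n(W)+5W(u)-\tfrac34\,\mathbb EY_s(u).$$

**Lemma 3.** *For every $u\in\mathcal X$ there is a random variable $N\ge V_n(W)+W(u)$ with*

$$\mathbb EN\le C\big(V_n(W)+W(u)+\mathbb EY_n(u)\big)$$

*such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\langle x-u,L\rangle_+\le C\sqrt{\log(4d/\delta)}\,\big(Y_n(x)+W(x)+N\big)\quad\text{for all }x\in\mathcal P .$$

*Proof of Theorem 1.* Write $W_k,Y^{(k)},N_k$ for $W,Y_n,N$ in epoch $k$. The reset probability is chosen so that $\mathbb EV_{n_k}(W_k)\le2\,\mathbb E\phi_k$.

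**Summing over epochs.** Since $Y^{(k)}=16S_{k+1}-8S_k$ and $S_0=0$, we have $\sum_{k<K}Y^{(k)}\ge8\sum_{k\le K}S_k$. Sum Lemma 2 over the epochs, use $W_k\le S_k$, and drop the credit of the last epoch. For an absolute $C_1\ge1$, this gives

$$\overline{\mathrm{Reg}}_T(u)\le\sum_{k\le K}\mathbb E\big[C_1\phi_k-S_k(u)\big]. \tag{4}$$

It remains to control $\phi_k$. Since $Y^{(k)}+W_k\le16S_{k+1}$, Lemma 3 gives an absolute $C_2\ge1$ with

$$\mathbb EN_k\le C_2\,\mathbb E[\phi_k+S_{k+1}(u)].$$

Fix the absolute constants $\epsilon=1/(4C_1(C_2+1))$ and $\delta=\epsilon^2/48$.

**The cost cannot grow quickly.** We have $\bar S_{k+1}\ge\epsilon\bar S_{k+1}\ge\epsilon S_{k+1}-\epsilon S_{k+1}(u)$, so

$$\phi_{k+1}\le\max_{x\in\mathcal P}\big\{\sqrt{2n_k}\,H(x)-\epsilon S_{k+1}(x)\big\}+\epsilon S_{k+1}(u). \tag{5}$$

Use $S_{k+1}\ge\bar S_k/2$ and Lemma 1 with $\lambda=2\sqrt2/\epsilon$. On every sample path,

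$$\phi_{k+1}\le12\epsilon^{-2}\phi_k+\epsilon S_{k+1}(u). \tag{6}$$

**The cost contracts toward $c_k(u)$.** Choose the constant in $\Lambda$ large enough that, on the event of Lemma 3,

$$\frac{\sqrt2}\Lambda\langle x-u,L_k\rangle_+\le\epsilon\big(S_{k+1}(x)+N_k\big)\quad\text{for all }x\in\mathcal P. \tag{7}$$

On this event, (5) gives $\phi_{k+1}\le\sqrt2\,c_k(u)+\epsilon N_k+\epsilon S_{k+1}(u)$. Its complement has conditional probability at most $\delta$, and there we use (6). Since $12\epsilon^{-2}\delta=\frac14$ and $\epsilon C_2\le\frac14$,

$$\mathbb E\phi_{k+1}\le\tfrac12\mathbb E\phi_k+(C_2+1)\epsilon\,\mathbb ES_{k+1}(u)+\sqrt2\,\mathbb Ec_k(u). \tag{8}$$

Sum over $k<K$, use $\phi_0=\Gamma$, and rearrange:

$$C_1\sum_{k\le K}\mathbb E\phi_k\le2C_1\Gamma+\tfrac12\sum_{k\le K}\mathbb ES_k(u)+2\sqrt2\,C_1\sum_{k<K}\mathbb Ec_k(u).$$

Together with (4), this proves the first claim.

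**Epochs that can be omitted.** Suppose the sequence is fixed and epoch $k$ satisfies (2), with maximizer $y$. After a reset, $Y^{(k)}(u)\ge\langle u-y,\hat L_n\rangle$. Because $y$ and $L_k$ are deterministic, the right side has conditional mean at least $A\Gamma\sqrt{n_k}$. Without a reset, $Y^{(k)}(u)\ge0$. Multiplying by the reset probability gives

$$\mathbb ES_{k+1}(u)\ge\frac A{16}\,\mathbb E\phi_k .$$

With $A=192/\epsilon^3$, inequality (6) yields $\mathbb E\phi_{k+1}\le2\epsilon\,\mathbb ES_{k+1}(u)$. So (8) holds for this epoch without its last term. ∎

## 5 Extensions to Bandit Feedback

Suppose now that the learner observes only $\langle X_t,\ell_t\rangle$.

**Theorem 5.** *For every action set there is a full bandit algorithm with worst-case regret $O(\sqrt T)$ that satisfies Theorem 3(a) and has $\mathbb E_v\overline{\mathrm{Reg}}_T[\ell+v]\le O(\log^2T)$. The constants depend on $\mathcal X$ and, in the last bound, on $\sigma$. The lower bounds of Theorems 3 and 4 continue to hold.*

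*Proof.* Treat each action $x$ as one arm of a multi-armed bandit with loss $\langle x,\ell_t\rangle/m$, and run Algorithm 1. The gap between the two best arms in epoch $k$ is $\Delta_k/m$. Corollary 1 bounds the regret by

$$O\Big(1+\sum_{k<K}\min\{2^{k/2},1/\Delta_k\}\Big).$$

Inequality (3) still holds for $\Delta_k$, so the arguments of Sections 3.2 and 3.3 apply. The lower bounds carry over because a semi-bandit learner can simulate full bandit feedback. ∎

The constants in this reduction are polynomial in $|\mathcal X|$ and can be exponential in $d$.

## 6 Conclusions

Nearly logarithmic regret in semi-bandits needs neither a stochastic model nor a fixed best action. It holds on almost every translate of every loss sequence, and we have determined exactly which rates robust algorithms can guarantee in this sense.

Three questions remain. The first is the optimal dependence on the action set in Theorem 4. The second is whether Theorem 5 holds with constants and running time polynomial in $d$. The third is whether the refined adversarial constant of Zimmert et al. (2019) for $m>d/2$, which our bound does not capture, can be retained.

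## References

- Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. Corralling a band of bandit algorithms. *COLT*, 2017.
- Audibert, J.-Y., Bubeck, S., and Lugosi, G. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.
- Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.
- Bubeck, S. and Slivkins, A. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.
- Chen, B. and Honda, J. A polynomial-time best-of-both-worlds algorithm for matroid semi-bandit problems. arXiv:2611.30104, 2026.
- Dann, C., Wei, C.-Y., and Zimmert, J. A blackbox approach to best of both worlds in bandits and beyond. *COLT*, 2023.
- Even-Dar, E., Kearns, M., Mansour, Y., and Wortman, J. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- Foster, D., Gentile, C., Mohri, M., and Zimmert, J. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.
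- Hu, T., Cai, L., and Vlatakis-Gkaragkounis, E.-V. Three worlds for the price of a logarithm: baseline-protected best-of-both-worlds combinatorial semi-bandits. arXiv:2610.36245, 2026.
- Ito, S. Hybrid regret bounds for combinatorial semi-bandits and adversarial linear bandits. *NeurIPS*, 2021.
- Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- Lai, T. L. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.
- Mulmuley, K., Vazirani, U., and Vazirani, V. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- Neveu, J. *Discrete-Parameter Martingales*. North-Holland, 1975.
- Pogodin, R. and Lattimore, T. On first-order bounds, variance and gap-dependent bounds for adversarial bandits. *UAI*, 2019.
- Qian, J. and Wei, C.-Y. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
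- Rakhlin, A., Sridharan, K., and Tewari, A. Online learning: stochastic, constrained, and smoothed adversaries. *NeurIPS*, 2011.
- Seldin, Y. and Slivkins, A. One practical algorithm for both stochastic and adversarial bandits. *ICML*, 2014.
- Wei, C.-Y. and Luo, H. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- Zimmert, J., Luo, H., and Wei, C.-Y. Beating stochastic and adversarial semi-bandits optimally and simultaneously. *ICML*, 2019.
- Zimmert, J. and Seldin, Y. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Omitted Details for the Proof of Theorem 1

Fix an epoch. Write $V=V_n(W)$, $I=\{i:z_i\le\frac14\}$ and $J=\{i:z_i>\frac14\}$. Note that $w_i=2\sqrt n$ on $J$, and $w_i\ge2\sqrt n$ for all $i$.

### A.1 The reference point

**Lemma 4.** *All coordinates of $z$ are positive, and $\sqrt nH(z)\le7V$. For every $x\in\mathcal X$,*

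$$\sum_{i\in I\cap x}w_i\le3W(x)+24V,\qquad \sum_{i\in J\setminus x}w_i\le3W(x)+24V .$$

*Proof.* By definition, $\sqrt nH(z)=V+W(z)$. Lemma 1 gives $2\sqrt nH(z)\le W(z)+8V$. Hence $W(z)\le6V$ and $\sqrt nH(z)\le7V$.

By optimality of $z$, the directional derivative of $\sqrt nH$ at $z$ along $x-z$ is at most $W(x)-W(z)\le W(x)$. By concavity, each coordinate contributes at least $-\sqrt n\chi(z_i)$ to this derivative. A coordinate $i\in I\cap x$ contributes

$$\frac{\sqrt n(1-z_i)}{2\sqrt{z_i}}\ge\frac38w_i,$$

which would be $+\infty$ if $z_i=0$. Every arm belongs to some action, so all $z_i$ are positive. Moreover, $\frac38\sum_{I\cap x}w_i\le W(x)+7V$, which gives the first sum.

For the second, let $y=(x+z)/2$. If $i\in J\setminus x$, then $y_i\in(\frac18,\frac12]$ and $\chi(y_i)\ge\frac13$. Therefore

$$\tfrac16\sum_{J\setminus x}w_i\le\sqrt nH(y)\le V+W(y)\le4V+\tfrac12W(x).\qquad∎$$

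An arm in the symmetric difference $x\triangle u$ belongs to one of the two actions and is missing from the other. Consequently,

$$\sum_{i\in x\triangle u}w_i\le6W(x)+6W(u)+96V\qquad(x,u\in\mathcal X). \tag{9}$$

### A.2 Proof of Lemma 2

Let $\beta=24\sqrt n$. The polytope meets $(0,1)^d$, and $\psi'$ is infinite at both endpoints, so $x_t\in(0,1)^d$. The same fact shows inductively that all quantities are bounded up to any fixed round, so the expectations below exist.

The gradient at $x_t$ of the integral term in step 3, including its sign, is $-B_t$. Thus $x_t$ also minimizes over $\mathcal P$ the function

$$F_t(x)=\beta\Psi(x)+(1+t/n)W(x)+\langle x,\hat L_{t-1}-B_t\rangle .$$

Put $F_t^+=F_t+\langle\cdot,\hat\ell_t\rangle$ and $F_0^+=\beta\Psi+W$. With $D_\psi$ the Bregman divergence, let

$$\zeta_{ti}=\max_{y\in[0,1]}\big\{(x_{ti}-y)\hat\ell_{ti}-\beta D_\psi(y,x_{ti})\big\},\qquad\zeta_t=\sum_i\zeta_{ti}.$$

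First-order optimality of $x_t$ gives

$$\begin{aligned}\min F_t^+&\ge F_t(x_t)+\langle x_t,\hat\ell_t\rangle-\zeta_t\\&\ge\min F_{t-1}^++\tfrac1nW(x_t)-\langle x_t,B_t-B_{t-1}\rangle+\langle x_t,\hat\ell_t\rangle-\zeta_t .\end{aligned}$$

Since $\Psi$ vanishes on $\mathcal X$, we also have $\min F_s^+\le2W(u)+\langle u,\hat L_s\rangle-Y_s(u)$. Telescoping yields

$$\begin{aligned}\sum_{t\le s}\langle x_t-u,\hat\ell_t\rangle\le{}&2W(u)-Y_s(u)-\min F_0^+\\&+\sum_{t\le s}\Big(\zeta_t-\frac{W(x_t)}n\Big)+\sum_{t\le s}\langle x_t,B_t-B_{t-1}\rangle .\end{aligned}\tag{10}$$

We bound the last three terms in turn.

**Regularization penalty.** From $-(1-y)\log(1-y)\le y$ we get $-\psi(y)\le\sqrt y$. From $\log(1/a)\le3(a^{-1/3}-1)$ we get $-\psi(y)\le3(1-y)^{2/3}$. Thus $-\Psi\le3H$, and Lemma 1 gives $-\min F_0^+\le72^3V$.

**Stability term.** Fix a coordinate and write $x=x_{ti}$ and $e=\hat\ell_{ti}$. Then $e\ge-1$ and $\mathbb E_te^2\le4/x$. The divergence $D_\psi$ dominates the divergence of each of its two nonlinear parts.

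For the square root, put $\rho=\sqrt x-\sqrt y$. Its divergence is $\rho^2/(2\sqrt x)$, and $x-y=2\sqrt x\rho-\rho^2$. Since $e\ge-1$ and $\beta\ge4$,

$$\zeta_{ti}\le\max_\rho\Big\{2\sqrt x\,e\rho-\frac{\beta}{4\sqrt x}\rho^2\Big\}=\frac{4x^{3/2}e^2}\beta .$$

If $x\ge\frac12$, then $e\le3\le\beta$, and the entropy part gives

$$\zeta_{ti}\le\beta(1-x)\big(\exp(e/\beta)-1-e/\beta\big)\le(1-x)e^2/\beta .$$

So $\mathbb E_t\zeta_{ti}\le16\sqrt x/\beta$ always, and $\mathbb E_t\zeta_{ti}\le8(1-x)/\beta$ when $x\ge\frac12$. In both ranges,

$$\mathbb E_t\zeta_{ti}\le\frac{24}\beta\min\{\sqrt x,1-x\}\le\frac{\chi(x)}{\sqrt n}.$$

Hence $\mathbb E_t\zeta_t-W(x_t)/n\le V/n$, and the stability sum has mean at most $V$.

**Cost of the bonus.** Whenever $B_{ti}>B_{t-1,i}$, we have $x_{ti}=p_i(1+B_{ti}/w_i)^{-4/3}$. Therefore

$$\sum_{t\le s}x_{ti}(B_{ti}-B_{t-1,i})\le\int_0^{B_{si}}p_i(1+b/w_i)^{-4/3}\,db\le\min\{B_{si}/4,\;3p_iw_i\}.$$

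By Lemma 4 and (1):

- the arms in $I$ contribute at most $3\sqrt nH(z)\le21V$;
- the arms in $J\setminus u$ contribute at most $\frac94W(u)+18V$;
- the arms in $J\cap u$ contribute at most $\frac14Y_s(u)$.

Insert the three bounds into (10) and use $\mathbb E_t\hat\ell_t=\ell_t$. ∎

### A.3 Proof of Lemma 3

Write $B=B_n$, $Y=Y_n$, $M=\hat L_n-L$ and $a=\log(4d/\delta)>1$. Put $r_i=1+B_i/w_i$. Since $B_i\ge b_i(x_{ti})$,

$$\sqrt{n/x_{ti}}\le w_ir_i^{2/3}\le w_i+B_i\quad\text{for all }t. \tag{11}$$

For $x\in\mathcal X$, the definition of $Y$ gives

$$\langle x-u,L\rangle\le Y(x)+2W(u)-\sum_{i\in x\setminus u}M_i+\sum_{i\in u\setminus x}M_i. \tag{12}$$

**Underestimation.** The variable $\hat\ell_{ti}+1$ is nonnegative and has conditional second moment at most $4/x_{ti}$. Hence, for $\lambda>0$,

$$\mathbb E_t\exp\big(-\lambda(\hat\ell_{ti}-\ell_{ti})\big)\le\exp(2\lambda^2/x_{ti}).$$

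Apply Markov's inequality to the resulting supermartingale, with $\lambda_{ij}=\sqrt a/(w_i2^{2j/3})$ and failure probability $\delta/(4d2^j)$. With probability at least $1-\delta/2$, for all arms $i$ and integers $j\ge0$,

$$-M_i\le2\lambda_{ij}\sum_t\frac1{x_{ti}}+\frac{a+j}{\lambda_{ij}} .$$

Take $j$ with $2^j\le r_i<2^{j+1}$. By (11), the sum is at most $w_i^2r_i^{4/3}$. Therefore

$$-M_i\le C\sqrt a\,w_i(1+j)2^{2j/3}\le C\sqrt a\,(w_i+B_i). \tag{13}$$

**Overestimation.** Split $M_i=M_i'+M_i''$, where $M_i'$ collects the rounds with $x_{ti}\ge\frac18$. Its increments are bounded by an absolute constant. By Azuma's inequality, with probability at least $1-\delta/2$,

$$M_i'\le C\sqrt{an}\le C\sqrt a\,w_i\quad\text{for all }i. \tag{14}$$

Let $Q_i$ be the predictable quadratic variation of $M_i''$. By (11), $\sqrt{Q_i}\le2(w_i+B_i)$. If $i\in J$ and $Q_i>0$, then some $x_{ti}<\frac18$, which forces $B_i\ge(2^{3/4}-1)w_i\ge w_i/2$. Thus

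$$\sqrt{Q_i}\le2w_i\,\mathbb I\{i\in I\}+6B_i .$$

A square-integrable martingale started at zero, with terminal value $Z$ and predictable quadratic variation $Q$, satisfies $\mathbb E|Z|\le3\,\mathbb E\sqrt Q$ (Neveu, 1975, Chapter VII). Define

$$N=V+W(u)+\sum_{i\in u}|M_i''|.$$

Lemma 4 and (1) give the required bound on $\mathbb EN$.

Finally, insert (13) and (14) into (12), and apply (9) and (1). For every $x\in\mathcal X$,

$$\langle x-u,L\rangle\le C\sqrt a\,\big(Y(x)+W(x)+N\big).$$

Both sides are affine and the right side is nonnegative, so the claim follows on $\mathcal P$. ∎

## B Omitted Details for Section 3

### B.1 Proof of Theorem 2

We refine the contraction step of Section 4, with $u=x^*$. Write $H\le f+g$, where $g(x)=\sum_{i\in u}(1-x_i)^{2/3}$. Let $\bar x_k$ be the average of the iterates in epoch $k$. By (1), (9) and (11), for all $x\in\mathcal P$,

$$\sum_{i\notin u}x_i\sqrt{n_k/\bar x_{ki}}\le\sum_{i\notin u}x_i(w_i+B_i)\le C\big(S_{k+1}(x)+N_k\big).$$

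The AM–GM inequality gives $\sqrt{2n_kx_i}\le\lambda x_i\sqrt{n_k/\bar x_{ki}}+\sqrt{n_k\bar x_{ki}}/(2\lambda)$. With $\lambda=\epsilon/(2C)$, we get

$$\sqrt{2n_k}f(x)-\tfrac\epsilon2S_{k+1}(x)\le\tfrac\epsilon2N_k+O\big(\sqrt{n_k}f(\bar x_k)\big).$$

Apply (7) to the other half of $\epsilon S_{k+1}$ in (5). Then (8) holds with $c_k(u)$ replaced by $O(\sqrt{n_k}f(\bar x_k))+c_k'$, where

$$c_k'=\max_{x\in\mathcal P}\Big\{\sqrt{n_k}\,g(x)-\frac{\langle x-u,L_k\rangle_+}{2\Lambda}\Big\}\le m\sqrt{n_k}.$$

Let $Z$ be $L_k$ minus the sum of the conditional mean losses in the epoch. Azuma's inequality gives $\mathbb E\|Z\|_\infty^2=O(\Lambda^2n_k)$. So, except with probability $O(\Lambda^2m^2/(n_k\Delta_{\min}^2))$, every action $x\ne u$ has $\langle x-u,L_k\rangle\ge n_k\Delta_{\min}/2$. On that event,

$$c_k'\le\max_{q\ge0}\Big\{m\sqrt{n_k}\,q^{2/3}-\frac{qn_k\Delta_{\min}}{4\Lambda}\Big\}=O\Big(\frac{\Lambda^2m^3}{\sqrt{n_k}\,\Delta_{\min}^2}\Big).$$

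Thus $\mathbb Ec_k'=O\big(\min\{m\sqrt{n_k},\ \Lambda^2m^3/(\sqrt{n_k}\Delta_{\min}^2)\}\big)$, which sums to $O(\Lambda m^2/\Delta_{\min})$. We conclude that

$$\overline{\mathrm{Reg}}_T\le C\sum_{k<K}\mathbb E\big[\sqrt{n_k}f(\bar x_k)\big]+O\big(\Gamma+\Lambda m^2/\Delta_{\min}\big). \tag{15}$$

We finish with the usual self-bounding step. Let $\pi_k$ be the average sampling distribution in epoch $k$, and put $R_k=n_k\sum_{x\ne u}\pi_{kx}\Delta_x$. Then $\overline{\mathrm{Reg}}_T\ge\sum_{k<K}\mathbb ER_k$. Inserting $n_k\pi_k/(4C^2)$ into the definition of $C_{sto}$ gives

$$2C\sqrt{n_k}f(\bar x_k)-R_k\le4C^2C_{sto}.$$

Subtracting the lower bound on the regret from twice (15) proves the theorem. ∎

### B.2 The lower bound in Theorem 4

Both lower bounds use the same family of sequences. Fix an arm $i$, with unit vector $\mathbf e_i$, and take

$$\ell_t=(a_t+\xi_t)\mathbf e_i,$$

where $|a_t|\le\frac14$ is deterministic and the $\xi_t$ are independent and uniform on $\{\pm\frac14\}$.

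Given $v$, let $x^0$ and $x^1$ minimize $\langle x,v\rangle$ among the actions without and with arm $i$, respectively. Put

$$\theta(v)=\langle x^0-x^1,v\rangle,\qquad g_t=a_t-\theta(v).$$

The number $\theta(v)+v_i$ depends only on the other coordinates $v_{-i}$, and its absolute value is at most $\|v_{-i}\|_1$. Every action $X$ satisfies

$$\langle X-x^0,\ell_t+v\rangle\ge X_i(g_t+\xi_t),\qquad \langle X-x^1,\ell_t+v\rangle\ge(X_i-1)(g_t+\xi_t). \tag{16}$$

Block $b$ consists of the rounds $32^b\le t<32^{b+1}$. Fix a robust algorithm with parameters $C_0,\alpha$, and let $c=1/1000$.

**Lemma 5.** *Consider a block starting at round $s$, on which $g_t=\Delta\in(0,\frac1{100}]$. Suppose that*

$$\sum_{t<s}(g_t)_+\le4\Delta s,\qquad C_0(32s)^\alpha\le\Delta s,\qquad\Delta^{-2}\le s .$$

*Then, with probability at least $\frac12$ over $\xi$ and the learner, arm $i$ is selected at least $c/\Delta^2$ times in the block.*

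*Proof.* Let $E$ be the event that it is selected fewer times. Define $\mathbb Q$ by changing the probability of $\xi_t=\frac14$ to $\frac12-4\Delta$ inside the block. Under $\mathbb Q$, the mean of $g_t+\xi_t$ there is $-\Delta$. Robustness at the end of the block and the second inequality of (16) give

$$\Delta s\ge-4\Delta s+30\Delta s\,\mathbb Q(E).$$

Hence $\mathbb Q(E)\le\frac16$.

Stop the learner's history at the $\lceil c/\Delta^2\rceil$-th selection of arm $i$ in the block, or at the end of the block if that comes first. The stopped history determines $E$. Each selection contributes at most $64\Delta^2$ to the relative entropy of $\mathbb Q$ with respect to $\mathbb P$. Pinsker's inequality gives

$$\mathbb P(E)\le\tfrac16+\sqrt{32(c+\Delta^2)}<\tfrac12.\qquad∎$$

For Theorem 4, take $a_t\equiv0$ and $\gamma=(1-\alpha)/4$. The losses are i.i.d., so the regret averaged over $\xi$ is nonnegative for every $v$.

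Suppose $\Delta=-\theta(v)\in[T^{-\gamma},\frac1{100}]$. For large $T$, Lemma 5 applies to each of the $\Omega(\log T)$ blocks contained in $[\sqrt T,T]$. By (16), the averaged regret is $\Omega(\log T/\Delta)$.

The event $\|v_{-i}\|_1\le\sigma/2$ has positive probability. On it, $\theta(v)$ has conditional density $1/(2\sigma)$ throughout $[-\sigma/2,\sigma/2]$. Integrating over $\Delta$ gives

$$\mathbb E_\xi\mathbb E_v\overline{\mathrm{Reg}}_T[\ell+v]=\Omega(\log^2T).$$

Some realization of $\xi$ attains this bound. ∎

### B.3 Proof of Theorem 3(b)

We sweep $a_t$ slowly downward through the possible values of $\theta$. Just before the crossing, the costs $1/\Delta$ from Lemma 5 form a harmonic sum.

**Choosing the speed.** Since $h$ is nondecreasing, divergence of the series implies $\sum_jj2^j/h(2^{j+4})=\infty$. We can therefore choose $l_j\to0$ such that

$$\sum_jl_j=\infty,\qquad l_j=o\Big(\frac{j2^j}{h(2^{j+4})}\Big),\qquad l_j\in\{0\}\cup[2^{-j},\infty). \tag{17}$$

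To do so, cap the terms of the divergent series at $1$ and divide each by the corresponding partial sum. The series still diverges, by the Abel–Dini theorem. Then replace the terms below $2^{-j}$ by zero.

**The sequence.** Stage $j$ consists of the blocks $2^j\le b<2^{j+1}$, so its rounds satisfy $\log_2t\le2^{j+4}$. A *sweep* is a run of consecutive stages with levels $\tau_j$, which start at $\frac18$ and obey $\tau_{j+1}=\tau_j-l_j$. On block $2^j+r$, for $0\le r<2^j$, set

$$a_t=\tau_j-r\eta_j,\qquad\eta_j=l_j2^{-j}.$$

The sweep ends once $\tau_{j+1}<-\frac1{16}$, which happens by (17). Outside sweeps, $a_t=\frac18$.

The first sweep starts late enough that all remaining $l_j$ are at most $\frac1{100}$. If a sweep ends at round $t'$, the next starts at a later stage $j$ with $2^j\ge t'$.

**One sweep.** Call $\theta\in[-\frac1{16},\frac1{16}]$ *caught* by a sweep if one of its stages has $l_j>0$ and

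$$\theta\in[\tau_j-l_j,\ \tau_j-\tfrac34l_j].$$

Fix $v$ whose $\theta(v)$ is caught at a large stage $j$. Write $\eta=\eta_j$, so that $4^{-j}\le\eta\le2^{-j}$.

Let $r^*=\lfloor(\tau_j-\theta)/\eta\rfloor-1$, and let $T$ be the last round of block $2^j+r^*$. Let $t'$ be the end of the previous sweep. Then $g_t\ge\eta$ for all $t'<t\le T$.

For $0\le q<2^{j-2}$, block $2^j+r^*-q$ lies in the second half of the stage, and its gap satisfies

$$(q+1)\eta\le\Delta_q\le(q+2)\eta .$$

We check the hypotheses of Lemma 5 for this block, with starting round $s$.

- Earlier blocks of the stage contribute at most $\Delta_qs\sum_{e\ge1}(1+e)32^{1-e}\le3\Delta_qs$ to $\sum_{t<s}(g_t)_+$.
- Rounds before the stage contribute at most $s\,32^{-2^{j-1}}\le\Delta_qs$.
- The other hypotheses hold for large $j$, because $s\ge32^{2^j}$ and $4^{-j}\le\Delta_q\le l_j$.

**Fixing the noise.** Let $y_t$ be the probability of selecting arm $i$ in round $t$, given $\xi$. It depends only on $\xi_1,\dots,\xi_{t-1}$. Put

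$$U=\sum_{t'<t\le T}y_tg_t,\qquad \Sigma=\sum_q\frac c{\Delta_q}=\Omega(j/\eta).$$

If $\nu_q$ counts the selections in the block with gap $\Delta_q$, then

$$U\ge\sum_q\Delta_q\,\mathbb E\big[\min\{\nu_q,c/\Delta_q^2\}\mid\xi\big].$$

The right side lies in $[0,\Sigma]$, and by Lemma 5 its mean is at least $\Sigma/2$. Hence $U\ge\Sigma/4$ with probability at least $\frac13$.

Next, with sums over $t'<t\le T$, Hoeffding's lemma shows that $\exp(-\lambda\sum y_t\xi_t-\lambda^2\sum y_t^2/32)$ has mean at most $1$. Take $\lambda=16\eta$. With probability at least $1-e^{-2}>\frac56$,

$$-\sum y_t\xi_t\le\frac\eta2\sum y_t^2+\frac1{8\eta}\le\frac U2+\frac1{8\eta}.$$

Rounds up to $t'$ contribute at least $-t'\ge-2^j\ge-1/\eta$ to the first bound in (16). So, with probability at least $\frac16$ over $\xi$,

$$\overline{\mathrm{Reg}}_T[\ell+v]\ge\frac\Sigma8-\frac2\eta=\Omega\Big(\frac{j2^j}{l_j}\Big). \tag{18}$$

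By (17), the ratio of this bound to $h(\log_2T)$ tends to infinity with $j$.

**Infinitely many sweeps.** Draw $v$ uniformly from

$$\big\{v:\ \|v_{-i}\|_1\le\tfrac1{16},\ |\theta(v)|\le\tfrac1{16}\big\}\subset[-\tfrac12,\tfrac12]^d .$$

This set has positive measure, and $\theta(v)$ is uniform on $[-\frac1{16},\frac1{16}]$. Since $l_j\to0$, every sufficiently late sweep catches $\theta(v)$ with probability at least $\frac15$.

Thus (18) occurs during each late sweep with probability at least $\frac1{30}$ over $(v,\xi)$. By the reverse Fatou lemma, it occurs in infinitely many sweeps with probability at least $\frac1{30}$. Fubini's theorem gives one realization of $\xi$ for which this happens on a set of $v$ of positive measure. That realization defines the required base sequence. ∎
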